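# Uniform Domination of Separate Regressions via Joint Penalized Gaussian Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Responses that share a set of predictors are often fitted one at a time. Methods that use the error covariance can do better at some coefficient matrices, but they can do worse at others. We show that this trade-off is unnecessary. For every design and every separate procedure, there is a joint penalized Gaussian likelihood estimator whose prediction risk is smaller by an explicit margin at all coefficient matrices simultaneously. No condition on sparsity, signal strength or sample size is involved. Our first bound on the margin uses pairwise correlations, and shows that the margin is positive everywhere unless correlated responses are fitted by the same linear smoother. Our second bound shows that strong common factors in the errors can be averaged out of the fit, except along their loadings. With many responses, this can recover the entire gain of the joint oracle estimator. Both bounds extend to an unknown covariance matrix at an explicit additive cost. For designs of full column rank, we also give a closed-form correction that dominates the separate LASSO, SCAD and MCP estimators.

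**Keywords:** Admissibility; Helmholtz decomposition; Joint estimation; LASSO; Multiple response; Stein phenomenon

## 1. Introduction

The basic question in multiple response regression is whether the responses should be fitted together. Without restrictions on the coefficients, generalized and ordinary least squares coincide, so the error covariance plays no role. Zellner [19] showed that it does matter when different equations are known to exclude different predictors. Rothman et al. [13] and Lee and Liu [11] let a penalty choose the exclusions. In particular, Lee and Liu [11] observed that penalization is what makes the covariance useful, and their estimators asymptotically attain the variance of Zellner's oracle.

Such results compare methods at particular parameters, or under structural assumptions. The same is true of later work. Chen and Banerjee [4] bounded the error of alternating estimation for structured coefficients. Kotekal and Gao [10] found minimax rates for a sparse mean under equicorrelation. Han and Zhang [9] gave an example of a Bayes risk gap between coordinatewise and joint rules. None of these results says whether a given separate method can be improved without losing accuracy somewhere else.

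Decision theory gives partial answers. Least squares can be improved by multivariate shrinkage, an idea developed for prediction by Breiman and Friedman [2]. Cohen [5] constructed a uniform improvement of any linear estimator with an asymmetric matrix. Brown [3] proved that admissible estimators of a normal mean are generalized Bayes, and hence are gradient fields. Inadmissibility of most separate rules can be deduced from his theorem. However, it does not indicate how large the improvement is, or whether it matters in high dimensions.

In this paper, we give a quantitative answer for arbitrary procedures. At each parameter value, the risk splits into a gradient part and a rotational part. We prove that one estimator removes the rotational part at all parameter values at once. We then bound this part from below for separate procedures, with constants that do not depend on the design. It can be nearly all of the risk. The phenomenon is caused by correlation, and it already occurs with two responses and one predictor.

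The ingredients are classical. We pass from Bayes risks to risk functions by a minimax argument in the manner of Wald and Stein [16]. The Gaussian Helmholtz decomposition is a special case of that of Shigekawa [14], and the representation of posterior means as penalized estimators appears in Gribonval [8]. To our knowledge, the pointwise margin and its consequences for separate regressions are new.

Section 2 defines the rotational risk, and Section 3 states the main results. Section 4 gives an explicit correction. Section 5 compares the margin with the oracle gain, and Section 6 contains some discussion. The proofs are collected in the Appendix.

## 2. Methodology

Consider the model

$$Y=XB+e,$$

where $Y$ is $n\times m$, $X$ is any fixed $n\times p$ matrix, and the rows of $e$ are independent $N(0,\Sigma)$ vectors. The matrix $\Sigma=(\sigma_{kl})$ has inverse $C$, correlations $\rho_{kl}$ and eigenvalues $\kappa_1\ge\dots\ge\kappa_m>0$. We denote columns by $y^k$, $e^k$ and $x^j$, and the Euclidean or Frobenius norm by $\|\cdot\|$. Except in Section 3.4, $\Sigma$ is known.

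A procedure is a measurable map $\delta$ from $Y$ to an $n\times m$ matrix of fitted values. Its risk is

$$R(B,\delta)=E_B\|\delta(Y)-XB\|^2 .$$

We assume throughout that the procedure to be improved has at most polynomial growth. It is **separate** if its $k$-th column is a function $\delta_k(y^k)$ of the $k$-th response alone. Examples include the LASSO, subset selection and random forests, with any tuning rule applied response by response. Random seeds are held fixed.

A **joint estimator** has the form $X\hat B$ for almost every $Y$, where

$$\hat B\in\operatorname*{argmin}_B\Big[\operatorname{tr}\{(Y-XB)C(Y-XB)^T\}+\operatorname{pen}(B)\Big]\tag{1}$$

and the penalty takes values in $(-\infty,\infty]$ and does not depend on $Y$.

Inserting $C$ while keeping the same penalty does not give a uniform improvement. Consider the toy example of Lee and Liu [11], with $m=2$, $p=1$, $X^TX=1$, unit variances and correlation $\rho>0$. The separate LASSO shrinks two large positive estimates by $\lambda/2$, and the joint LASSO shrinks them by $\lambda(1+\rho)/2$. As both coefficients grow, the risks tend to $2+\lambda^2/2$ and $2+\lambda^2(1+\rho)^2/2$. Thus the joint LASSO is worse there.

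### 2.1. Rotational Risk

Identify matrices with vectors in $\mathbb R^{nm}$ by stacking columns, and let $\tilde\Sigma=\Sigma\otimes I_n$. After dropping a term that is free of $B$, problem (1) maximizes a family of affine functions of $Y$. Its fitted value is therefore $\tilde\Sigma\nabla\phi(Y)$ almost everywhere, for a convex function $\phi$. We define the **rotational risk** of $\delta$ by

$$\Gamma(B)=\inf_\phi E_B\big\|\delta(Y)-\tilde\Sigma\nabla\phi(Y)\big\|^2,\tag{2}$$

where $\phi$ ranges over all locally Lipschitz functions. It vanishes for joint estimators.

Constants are gradients, so projecting $\delta$ onto the gradient fields lowers its risk at $B$ by exactly $\Gamma(B)$. This projection is not an estimator, because it depends on $B$.

### 2.2. Summaries of a Separate Procedure

Our bounds use the following quantities, all evaluated at the true parameter:

$$K=E(\delta-E\delta)^T(\delta-E\delta),\qquad V_k=K_{kk},\qquad V=\sum_kV_k,$$

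$$J_k=\sigma_{kk}^{-1}E\{\delta_k(y^k)(e^k)^T\},\qquad N_k=V_k/\sigma_{kk}-\|J_k\|^2 .$$

Here $V_k$ is the variance of the $k$-th fit and $J_k$ is the matrix of its best affine approximation. The number $N_k\ge0$ is the remaining, nonlinear variance in units of $\sigma_{kk}$. For the LASSO, $J_k$ is the expected projection onto the selected predictors. Finally, let

$$d_{kl}=\tfrac12\|J_k-J_l^T\|^2+\tfrac23(1-|\rho_{kl}|)(N_k+N_l).$$

## 3. Finite-Sample Properties

### 3.1. Domination by a joint estimator

The first theorem shows that a single estimator does as well as all the projections in Section 2.1.

**Theorem 1—(Removal of the rotational risk)** For every procedure $\delta$, separate or not, there is a joint estimator $\delta^*$ such that

$$R(B,\delta^*)\le R(B,\delta)-\Gamma(B)\qquad\text{for every }B\in\mathbb R^{p\times m}.\tag{3}$$

For any $c>1$, the assertion with $c\,\Gamma(B)$ in place of $\Gamma(B)$ is false, even for separate $\delta$ and unrestricted $\delta^*$.

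### 3.2. The margin from pairwise correlations

**Theorem 2—(Pairwise bound)** For every separate procedure and every $B$,

$$\Gamma(B)\ge\frac1{\kappa_1}\sum_{k<l}\sigma_{kl}^2\,d_{kl}.\tag{4}$$

The two terms of $d_{kl}$ describe different losses. The first arises when correlated responses are smoothed differently, and it is the nonlinear counterpart of Zellner's effect. The second arises from nonlinearity itself. It is present even when all responses have the same coefficients and are fitted by the same method.

**Corollary 1—(Only common linear smoothers escape)** Suppose that $\delta$ is separate and $\sigma_{kl}\ne0$ for some $k\neq l$. Then $\delta^*$ has strictly smaller risk than $\delta$ at every $B$, unless

$$\delta_k(y)=a_k+Jy,\qquad \delta_l(y)=a_l+Jy$$

almost everywhere, for constant vectors $a_k,a_l$ and one symmetric matrix $J$.

For comparison, when $\Sigma$ is diagonal, separate posterior means under independent compactly supported priors are admissible. Corollary 1 shows that any nonzero correlation changes this for nondegenerate priors on the means.

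### 3.3. The margin from common factors

Let $\Pi$ project onto $r<m$ leading eigenvectors of $\Sigma$. We regard $e\Pi$ as the factor part of the error. It accounts for a fraction $h_k=(\Sigma\Pi)_{kk}/\sigma_{kk}$ of the $k$-th error variance. Define

$$\delta^\circ=\delta\Pi+E_B\{\delta\mid e(I-\Pi)\}(I-\Pi).$$

Outside the loading directions, this ideal fit averages $\delta$ over fresh draws of the factors. It cannot be computed from the data, since $e\Pi$ cannot be separated from $XB\Pi$.

**Theorem 3—(Averaging out the factors)** Let $\delta$ be separate and let $h=\min_kh_k>0$. For every $B$, the estimator of Theorem 1 satisfies the following:

1. *(Comparison with the ideal fit)* $\displaystyle R(B,\delta^*)\le R(B,\delta^\circ)+\Big(\frac{8\kappa_{r+1}}{h\kappa_r}\Big)^{1/2}V$;
2. *(Gain of the ideal fit)* $\displaystyle R(B,\delta^\circ)\le R(B,\delta)-\sum_kh_kV_k+r\|K\|_{\rm op}$.

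For pervasive factors, $h$ is bounded away from zero and $\kappa_{r+1}/\kappa_r=O(1/m)$. Then $\delta^*$ matches the ideal fit up to $O(m^{-1/2})V$, uniformly over designs, coefficients and separate procedures. Suppose also that the fits do not all fluctuate together, in the sense that $r\|K\|_{\rm op}=o(V)$. Then, to first order, the saving is at least that obtained by reducing every $V_k$ to $(1-h_k)V_k$.

### 3.4. Unknown covariance matrix

If $\Sigma$ is unknown, some cost is unavoidable. A separate rule can be the unique Bayes rule at $\Sigma=I$, and then any estimator that is never worse must coincide with it. Let $p_0=\operatorname{rank}(X)$, $\nu=n-p_0$, and

$$\eta=5\big\{(m/\nu)^{1/2}+2(\log\nu/\nu)^{1/2}\big\}.$$

**Theorem 4—(Estimated covariance)** Suppose that $\eta\le1/2$, and fix $t\in(0,1)$. Let $\delta$ be separate, with each $\delta_k$ depending only on $X^Ty^k$ and taking values in the column space of $X$. There is an estimator $\hat\delta$, not depending on $\Sigma$, such that for every $(B,\Sigma)$,

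$$R(B,\hat\delta)\le R(B,\delta)-t\,\Gamma_\eta+\frac{\eta^2}{1-t}\,p_0\operatorname{tr}\Sigma .\tag{5}$$

Here $\Gamma_\eta$ can be either of the following:

1. $\displaystyle \kappa_1^{-1}\sum_{k<l}\sigma_{kk}\sigma_{ll}(|\rho_{kl}|-\eta)_+^2\,d_{kl}$;
2. $\displaystyle \Big\{h_\eta-4\Big(\frac{\kappa_{r+1}}{h_\eta\kappa_r}\Big)^{1/2}\Big\}V-r\|K\|_{\rm op}$, for any $r$ with $h_\eta=1-\eta-\kappa_{r+1}/\min_k\sigma_{kk}>0$.

For fixed $t$, the cost is a fraction $O\{(m+\log\nu)/\nu\}$ of the least squares risk $p_0\operatorname{tr}\Sigma$. If $m$ and $\Sigma$ are fixed and $p\le n/2$, it is $O(\log n)$, while the margin can be of order $p$.

## 4. Computational Algorithm

Theorem 1 is an existence result. For the usual penalized estimators, part of the gain is available in closed form.

Assume that $\sigma_{kk}=1$, that $\|x^j\|=1$, and that the eigenvalues of $X^TX$ lie in $[a,b]$ with $a>0$. Let column $\hat\beta_k$ of $\hat B$ minimize

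$$\tfrac12\|y^k-X\beta\|^2+\sum_jP_{jk}(|\beta_j|).$$

Each $P_{jk}$ is nondecreasing, continuously differentiable and piecewise quadratic on $[0,\infty)$, with $P_{jk}'(0)=\lambda_{jk}>0$ and $-a/3\le P_{jk}''\le0$. This covers the LASSO with fixed weights. It also covers SCAD [7] and MCP [20] with sufficiently mild concavity. Let $\partial_{jk}$ denote differentiation with respect to $y^k$ in the direction $x^j$.

**Algorithm 1: the Rotation Correction**

**Step 1** (Separate fits). Compute $\hat B$, and set $c_{jk}=(x^j)^T(y^k-X\hat\beta_k)$ and $g_{jk}=|\hat\beta_{jk}+c_{jk}|-\lambda_{jk}$.

**Step 2** (Weights). With $\tau=a/\{243\,b(m-1)\}$, set for $k\ne l$

$$\chi_{jkl}=\min\big\{(g_{jk})_+,\ (-g_{jl})_+,\ (1+c_{jk}^2+c_{jl}^2)^{-1/2}\big\},\qquad w_{jkl}=\tau\rho_{kl}(\chi_{jkl}^2-\chi_{jlk}^2).$$

**Step 3** (Correction). Return

$$\tilde\beta_{jk}=\hat\beta_{jk}+\sum_{l\ne k}\big\{(\partial_{jl}+\rho_{kl}\partial_{jk})w_{jkl}-c_{jl}w_{jkl}\big\}.$$

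The derivatives exist almost everywhere. They are obtained from the Jacobian $(X_S^TX_S+\operatorname{diag}P'')^{-1}X_S^T$ of the coefficients on each active set $S$, so the correction takes polynomial time.

**Theorem 5—(Explicit domination)** For every $B$,

$$R(B,X\tilde B)\le R(B,X\hat B)-\frac{2a^2}{729\,b(m-1)}\sum_j\sum_{k\ne l}\rho_{kl}^2\,E_B\chi_{jkl}^2 .$$

If $\Sigma$ is not diagonal, the improvement is strict at every $B$.

The weight $\chi_{jkl}$ is positive when predictor $j$ is selected for response $k$ and strictly rejected for response $l$. Thus the correction acts where correlated responses disagree about a predictor.

## 5. Numerical Examples

We evaluate the margin exactly in the asymptotic setting of Lee and Liu [11]. Fix $p$, $m$ and $B$, and take $X^TX=nI$, unit variances and a common correlation $\rho\in(0,1)$. Let $\delta$ be the separate adaptive LASSO with least squares weights, tuned as in their Lemma 1. Suppose that row $j$ of $B$ has $s_j$ nonzero entries. Appendix G shows that, as $n\to\infty$,

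$$R(B,\delta)\to\sum_js_j,\qquad \Gamma(B)\to\sum_j\frac{\rho^2s_j(m-s_j)}{2+(m-2)\rho}.\tag{6}$$

The joint oracle, which is generalized least squares on the true support, saves

$$\sum_j\frac{\rho^2s_j(m-s_j)}{1+(m-s_j-1)\rho}.\tag{7}$$

The margin is half of the oracle gain when $m=2$. The ratio tends to one when $m\to\infty$ and $\max_js_j=o(m)$. The table gives limiting risks relative to the separate method when each relevant predictor affects one response.

| $\rho$ | Estimator | $m=2$ | $m=5$ | $m=20$ | $m=100$ |
|---|---|---|---|---|---|
| 0.5 | $\delta^*$ (upper bound) | 0.875 | 0.714 | 0.568 | 0.515 |
| 0.5 | Joint oracle | 0.750 | 0.600 | 0.525 | 0.505 |
| 0.9 | $\delta^*$ (upper bound) | 0.595 | 0.311 | 0.154 | 0.111 |
| 0.9 | Joint oracle | 0.190 | 0.124 | 0.105 | 0.101 |

For instance, with 20 responses and correlation 0.9, at least 84% of the limiting risk is removed at these sparse parameters. For every $n$, the same estimator is no worse than the separate method at any other $B$.

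## 6. Discussion

We have shown that separate fitting with correlated errors carries a quantifiable excess risk, and that one joint estimator removes it at every parameter. Sparsity affects the size of the gain, but it is not needed for the guarantee.

Several limitations remain. We have no efficient algorithm for the estimators in Theorems 1 and 4, and they need not be sparse. Algorithm 1 is efficient, but its proved constant is small. Theorem 4 needs residual degrees of freedom, so it does not cover an unknown covariance when $X$ has rank $n$. Finally, posterior means of a natural parameter are gradients in any exponential family. It would be interesting to compute the corresponding margin for nodewise estimators of the inverse covariance matrix.

## Appendix A. Proof of Theorem 1

Write $\theta=XB$, let $\Theta$ be the subspace of all such means, and let $P_\theta=N(\theta,\tilde\Sigma)$. Put $b(\theta)=R(\theta,\delta)-\Gamma(\theta)$.

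### Appendix A.1. The class of joint estimators

Let $\mathcal J$ consist of the $\Theta$-valued fields in $L^2(P_0)$ that equal $\tilde\Sigma\nabla\phi$ almost everywhere for some finite convex $\phi$. This set is convex.

It is also closed. If a sequence in $\mathcal J$ converges to $f$, a subsequence converges almost everywhere. The graph of $\tilde\Sigma^{-1}f$ over a set of full measure is then cyclically monotone. Every cyclically monotone set lies in the subdifferential of a closed proper convex function [12, Theorem 24.8]. Here the domain of that function is convex and has full measure, so it is the whole space. Thus $f\in\mathcal J$.

Every $f\in\mathcal J$ is a joint estimator. Indeed, wherever $\phi$ is differentiable, convex duality shows that $f(y)$ is the unique maximizer of $\theta^T\tilde\Sigma^{-1}y-\phi^*(\tilde\Sigma^{-1}\theta)$. This is (1) with penalty $2\phi^*(\tilde\Sigma^{-1}\theta)-\theta^T\tilde\Sigma^{-1}\theta$.

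The measures $P_\theta$ are equivalent. By Fatou's lemma, each convex functional $R(\theta,\cdot)$ is lower semicontinuous on $L^2(P_0)$, and hence weakly lower semicontinuous.

### Appendix A.2. Domination

Let $F\subset\Theta$ be finite, and let $\pi$ be a probability on $F$. The posterior mean is

$$f_\pi(y)=\tilde\Sigma\nabla\log\sum_{\theta\in F}\pi_\theta\exp\big(\theta^T\tilde\Sigma^{-1}y-\tfrac12\theta^T\tilde\Sigma^{-1}\theta\big).$$

It belongs to the set $\mathcal J_F$ of members of $\mathcal J$ with values in the convex hull of $F$. Orthogonality of conditional expectation, followed by (2) at each $\theta$, gives

$$\sum_\theta\pi_\theta\{R(\theta,\delta)-R(\theta,f_\pi)\}=\sum_\theta\pi_\theta E_\theta\|\delta-f_\pi\|^2\ge\sum_\theta\pi_\theta\Gamma(\theta).\tag{A.1}$$

The set $\mathcal J_F$ is convex and weakly compact. The function $\sum_\theta\pi_\theta\{R(\theta,f)-b(\theta)\}$ is linear in $\pi$, and it is finite, convex and weakly lower semicontinuous in $f\in\mathcal J_F$. The minimax theorem [15] and (A.1) therefore give

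$$\min_{f\in\mathcal J_F}\max_{\theta\in F}\{R(\theta,f)-b(\theta)\}=\max_\pi\min_{f\in\mathcal J_F}\sum_\theta\pi_\theta\{R(\theta,f)-b(\theta)\}\le0 .$$

Hence the weakly closed sets $\{f\in\mathcal J:R(\theta,f)\le b(\theta)\}$, $\theta\in\Theta$, have the finite intersection property. The set indexed by $\theta=0$ is bounded, and so is weakly compact. All the sets therefore have a common element $\delta^*$, which proves (3).

### Appendix A.3. Sharpness

In the toy example, let $z=(X^TY)^T$ and estimate the two coefficients by $(tz_1,0)^T$. Formula (B.4) below gives $\Gamma\equiv t^2\rho^2/2$. The matrix

$$Q=\begin{pmatrix}1-\rho^2/2&\rho/2\\ \rho/2&\rho^2/2\end{pmatrix}$$

is positive definite. For small $t>0$, consider the centered normal prior with covariance $\{(tQ)^{-1}-C\}^{-1}=O(t)$. Its posterior mean is $tQCz=t(z_1-\rho z_2/2,\ \rho z_1/2)^T$. The largest possible average improvement under this prior is

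$$E\|(tz_1,0)^T-tQCz\|^2=\tfrac14t^2\rho^2E\|z\|^2=\{1+O(t)\}\Gamma .$$

Letting $t\to0$ rules out every $c>1$. ∎

## Appendix B. Hermite Representation of the Rotational Risk

For use in Theorem 4, we allow a working covariance $0\prec\Sigma_0\preceq\Sigma$, with entries $\sigma^0_{kl}$ and ordered eigenvalues $\kappa_i^0$. Write $e=e_0+\xi$, where the two terms are independent and normal, with row covariances $\Sigma_0$ and $\Sigma-\Sigma_0$. Given $\xi$, compute (2) for the law $N(\theta+\xi,\tilde\Sigma_0)$, with $\tilde\Sigma_0$ in place of $\tilde\Sigma$. Let $\Gamma_0$ be the expectation of the result over $\xi$. When $\Sigma_0=\Sigma$, we have $\Gamma_0=\Gamma(B)$.

Put $f=\delta-E\delta$. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product in $L^2$.

Choose an orthonormal eigenbasis $u_i$ of $\tilde\Sigma_0=\Sigma_0\otimes I_n$ of product form, with eigenvalues $\mu_i$. Let $H_\alpha$ be the orthonormal Hermite polynomials in the variables $u_i^Te_0/\sqrt{\mu_i}$, and let $1_i$ be the $i$-th unit multi-index. Then

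$$\mu_iu_i^T\nabla H_\alpha=v_i^\alpha H_{\alpha-1_i},\qquad v_i^\alpha=\sqrt{\mu_i\alpha_i}.$$

Every square integrable field $g(e_0,\xi)$ has a unique orthogonal expansion

$$g=\sum_{\alpha\ne0}\ \sum_{i:\alpha_i>0}c_i^\alpha(\xi)\,H_{\alpha-1_i}\,u_i .$$

We set $c_i^\alpha=0$ when $\alpha_i=0$. The field $\tilde\Sigma_0\nabla H_\alpha$ has coefficient vector $v^\alpha$ at the index $\alpha$, and zero at all other indices.

Let $\mathsf G$ be the orthogonal projection that replaces each $c^\alpha$ by its projection onto $v^\alpha$. Polynomials are dense in the Gaussian Sobolev space [1], so

$$\Gamma_0=\|f-\mathsf Gf\|_2^2.\tag{B.1}$$

Lagrange's identity gives

$$\|g-\mathsf Gg\|_2^2=E\sum_\alpha\frac{\sum_{i<j}(c_i^\alpha v_j^\alpha-c_j^\alpha v_i^\alpha)^2}{\sum_i\mu_i\alpha_i}.\tag{B.2}$$

For polynomial $g$, define $\omega(g)=(\nabla g)\tilde\Sigma_0-\tilde\Sigma_0(\nabla g)^T$, where $\nabla g$ is the Jacobian in $e_0$. In the basis $u_i$, its $(i,j)$ entry is $\sum_\alpha(c_i^\alpha v_j^\alpha-c_j^\alpha v_i^\alpha)H_{\alpha-1_i-1_j}$. Therefore

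$$\tfrac12E\|\omega(g)\|^2=E\sum_\alpha\sum_{i<j}(c_i^\alpha v_j^\alpha-c_j^\alpha v_i^\alpha)^2.\tag{B.3}$$

In particular, if $\delta$ is affine and $\Sigma_0=\Sigma$, then in this basis

$$\Gamma=\sum_{i<j}\frac{\omega(f)_{ij}^2}{\mu_i+\mu_j}.\tag{B.4}$$

Finally, decompose $f=\sum_{q\ge1}f_q$ by Hermite degree in $e$. The field $f_q$ also has total Hermite degree $q$ in $(e_0,\xi)$, and $\mathsf G$ preserves total degree. If $\delta$ is separate, the $k$-th column $f_{kq}$ of $f_q$ depends only on $e^k$.

We will use Mehler's formula [1] in the following form. If $w,w'$ are jointly normal standard vectors with cross-covariance $\rho I$, and $\psi_1,\psi_2$ have pure Hermite degree $q$, then

$$E\psi_1(w)\psi_2(w')=\rho^qE\psi_1(w)\psi_2(w).\tag{B.5}$$

## Appendix C. Proof of Theorem 2 and Corollary 1

Only indices with $|\alpha|\le q+1$ occur in $f_q$, and $\mu_i\le\kappa_1$. Thus (B.1)–(B.3) imply

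$$\Gamma_0\ge\sum_{q\ge1}\frac{E\|\omega(f_q)\|^2}{2(q+1)\kappa_1}.\tag{C.1}$$

Let $M_{kq}$ be the Jacobian of $f_{kq}$ with respect to $e^k$. The $(k,l)$ block of $\omega(f_q)$ is $\sigma^0_{kl}(M_{kq}-M_{lq}^T)$. The Hermite expansion also gives

$$M_{k1}=J_k,\qquad E\|M_{kq}\|^2=\frac{q\|f_{kq}\|_2^2}{\sigma_{kk}},\qquad N_k=\sum_{q\ge2}\frac{\|f_{kq}\|_2^2}{\sigma_{kk}}.$$

The entries of $M_{kq}$ have pure degree $q-1$. For $q\ge2$, formula (B.5) and the Cauchy–Schwarz inequality yield

$$E\|M_{kq}-M_{lq}^T\|^2\ge(1-|\rho_{kl}|)\,q\Big(\frac{\|f_{kq}\|_2^2}{\sigma_{kk}}+\frac{\|f_{lq}\|_2^2}{\sigma_{ll}}\Big).$$

Keep only the off-diagonal blocks in (C.1). Since $q/(q+1)\ge2/3$ for $q\ge2$, we obtain

$$\Gamma_0\ge\kappa_1^{-1}\sum_{k<l}(\sigma^0_{kl})^2d_{kl}.\tag{C.2}$$

Taking $\Sigma_0=\Sigma$ proves Theorem 2.

Now suppose that $\Gamma(B)=0$ for some $B$ and that $\sigma_{kl}\ne0$. Then $d_{kl}=0$, so $\delta_k$ and $\delta_l$ are affine almost everywhere, with $J_k=J_l^T$. By (C.1), the diagonal block $\sigma_{kk}(J_k-J_k^T)$ of $\omega(f_1)$ vanishes as well. This proves Corollary 1. ∎

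## Appendix D. Proof of Theorem 3

Let $\Pi_0$ project onto $r$ leading eigenvectors of $\Sigma_0$. Put $h_k^0=(\Sigma_0\Pi_0)_{kk}/\sigma_{kk}$, and suppose that $h^0=\min_kh_k^0>0$. Define

$$\bar f=E\{f\mid e_0(I-\Pi_0),\xi\},\qquad U=(f-\bar f)(I-\Pi_0).$$

The map $f\mapsto U$ is an orthogonal projection, so $\langle U,f\rangle=\|U\|_2^2$.

Let $f_{kqj}$ be the part of $f_{kq}$ that has Hermite degree $j$ in the factor variables $e_0\Pi_0$. Replace these variables by a copy with correlation $t$, and keep the others fixed. The resulting copy of $e^k$ has correlation $1-h_k^0+h_k^0t$ with $e^k$. By (B.5),

$$\sum_jt^j\|f_{kqj}\|_2^2=(1-h_k^0+h_k^0t)^q\|f_{kq}\|_2^2.\tag{D.1}$$

Thus the squared norm of $f_{kq}$ is split over $j$ according to the binomial law with parameters $q$ and $h_k^0$.

### Appendix D.1. The size of $U$

The terms with $j=0$ form $\bar f$. Hence

$$\|f-\bar f\|_2^2=\sum_{k,q}\{1-(1-h_k^0)^q\}\|f_{kq}\|_2^2\ge\sum_kh_k^0V_k .$$

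Also $\|(f-\bar f)\Pi_0\|_2^2\le\|f\Pi_0\|_2^2=\operatorname{tr}(K\Pi_0)\le r\|K\|_{\rm op}$. It follows that

$$\|U\|_2^2\ge\sum_kh_k^0V_k-r\|K\|_{\rm op}.\tag{D.2}$$

### Appendix D.2. The gradient part of $U$

Let $U_{qj}$ be the part of $U$ with total degree $q$ and factor degree $j\ge1$. Its coefficient vectors $c^\alpha$ are supported on the nonfactor coordinates. Each index $\alpha$ that occurs has factor degree $j$ and nonfactor degree at most $q+1-j\le q$. Consequently,

$$\frac{\{(c^\alpha)^Tv^\alpha\}^2}{\|v^\alpha\|^2}\le\frac{q\,\kappa^0_{r+1}}{j\,\kappa^0_r}\,\|c^\alpha\|^2 .$$

The fields $\mathsf GU_{qj}$ are mutually orthogonal, since they differ either in total degree or in the indices $\alpha$ that they use. Moreover, $\|U_{qj}\|_2^2\le\sum_k\|f_{kqj}\|_2^2$. For a binomial variable $L$ with parameters $q$ and $h$,

$$E\Big[\frac qL\,1\{L\ge1\}\Big]\le2qE\frac1{L+1}\le\frac2h .$$

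Together with (D.1), these facts give $\|\mathsf GU\|_2^2\le2\kappa^0_{r+1}V/(h^0\kappa_r^0)$. Since $\|f\|_2^2=V$, we conclude from (B.1) that

$$\Gamma_0\ge2\langle U,f-\mathsf Gf\rangle-\|U\|_2^2=\|U\|_2^2-2\langle\mathsf GU,f\rangle\ge\|U\|_2^2-\Big(\frac{8\kappa^0_{r+1}}{h^0\kappa^0_r}\Big)^{1/2}V.\tag{D.3}$$

When $\Sigma_0=\Sigma$, we have $\delta^\circ=\delta-U$ and $EU=0$, so $R(B,\delta^\circ)=R(B,\delta)-\|U\|_2^2$. Part 1 now follows from (3) and (D.3), and part 2 follows from (D.2). ∎

## Appendix E. Proof of Theorem 4

Express the least squares fit in an orthonormal basis of the column space of $X$. This gives a $p_0\times m$ matrix $Z=\theta+e$, where $\theta$ is unrestricted and $e$ now has $p_0$ rows. The quantities $K$ and $d_{kl}$ are unchanged. The residual covariance matrix $S$ is independent of $Z$, and $\nu S$ is Wishart with $\nu$ degrees of freedom. Put $R_{\rm LS}=p_0\operatorname{tr}\Sigma$.

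### Appendix E.1. A fixed working covariance

For any $\Sigma_0\succ0$, apply Theorem 1 to $Z$ with covariance $\Sigma_0$, and write the resulting estimator as $\delta+H$. Suppose that

$$(1-\eta)\Sigma\preceq\Sigma_0\preceq\Sigma.\tag{E.1}$$

Apply (3) conditionally on $\xi$, at the mean $\theta+\xi$, and take expectations. This shows that $H$ is square integrable and that

$$2\langle H,\delta-\theta-\xi\rangle+\|H\|_2^2\le-\Gamma_0 .$$

Since $H$ is a function of $Z$, we have $\langle H,\xi\rangle=\langle H,E(\xi\mid e)\rangle$. By (E.1),

$$\|E(\xi\mid e)\|_2^2=p_0\operatorname{tr}\{(\Sigma-\Sigma_0)C(\Sigma-\Sigma_0)\}\le\eta^2R_{\rm LS}.$$

Therefore

$$\begin{aligned}R(B,\delta+tH)-R(B,\delta)&\le-t\Gamma_0-t(1-t)\|H\|_2^2+2t\eta R_{\rm LS}^{1/2}\|H\|_2\\&\le-t\Gamma_0+\frac t{1-t}\eta^2R_{\rm LS}.\end{aligned}\tag{E.2}$$

Condition (E.1) also implies

$$|\sigma_{kl}^0-\sigma_{kl}|\le\eta\sqrt{\sigma_{kk}\sigma_{ll}},\qquad \kappa^0_{r+1}\le\kappa_{r+1},\qquad \kappa_r^0\ge\kappa_r/2,\qquad h_k^0\ge\frac{\sigma^0_{kk}-\kappa^0_{r+1}}{\sigma_{kk}}\ge h_\eta .$$

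By (C.2), (D.2) and (D.3), we have $\Gamma_0\ge\Gamma_\eta$ for both choices of $\Gamma_\eta$.

### Appendix E.2. The estimated working covariance

Let $\zeta=\eta/5\le0.1$ and $S'=S/(1+\zeta)^2$. Enumerate the positive definite matrices with rational entries, and take $\Sigma_0$ to be the first one with $(1-\zeta)S'\preceq\Sigma_0\preceq S'$. Only countably many estimators are involved, so the construction is measurable.

With probability at least $1-2e^{-x^2/2}$, all singular values of a standard normal $\nu\times m$ matrix lie within $\sqrt m+x$ of $\sqrt\nu$ [6]. Take $x=2\sqrt{\log\nu}$. Then the event

$$\mathcal E=\{(1-\zeta)^2\Sigma\preceq S\preceq(1+\zeta)^2\Sigma\}$$

has probability at least $1-2\nu^{-2}$. On this event $(1-4\zeta)\Sigma\preceq S'\preceq\Sigma$, so (E.1) holds.

Define $\hat\delta$ by projecting $\delta+tH$ onto the ball with center $Z$ and squared radius $\varrho^2=12p_0\operatorname{tr}(S)\log\nu$. On $\mathcal E$, we have $\varrho\ge(1+2\sqrt{\log\nu})R_{\rm LS}^{1/2}$. By Gaussian concentration [1, 18], the event $\mathcal F=\mathcal E\cap\{\|e\|\le\varrho\}$ has probability at least $1-3\nu^{-2}$.

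On $\mathcal F$ the ball contains $\theta$, so the projection cannot increase the loss. Conditioning on $S$ and using (E.2), the contribution of $\mathcal F$ to the risk is at most

$$R(B,\delta)-t\Gamma_\eta+\frac t{1-t}\eta^2R_{\rm LS}.$$

Outside $\mathcal F$, the loss is at most $2\varrho^2+2\|e\|^2$. A nonnegative quadratic form $Q$ in centered normal variables satisfies $EQ^2\le3(EQ)^2$. By the Cauchy–Schwarz inequality, the remaining contribution is at most

$$6(12\log\nu+1)R_{\rm LS}/\nu\le\eta^2R_{\rm LS}.$$

Adding the two contributions proves (5). ∎

## Appendix F. Proof of Theorem 5

### Appendix F.1. Derivatives of the separate fits

Each objective is $(2a/3)$-strongly convex, so $\hat\beta_k$ is Lipschitz in $y^k$. Note that $a\le1$. The optimality conditions show that $g_{jk}>0$ if and only if $\hat\beta_{jk}\ne0$.

Fix $j$ and $k$, and define

$$\Phi(u)=\min_{\beta_{-j}}\Big\{\tfrac12\|y^k+ux^j-X_{-j}\beta_{-j}\|^2+\sum_{i\ne j}P_{ik}(|\beta_i|)\Big\}.$$

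This function is $(2a/3)$-strongly convex. Also $\Phi(u)-u^2/2$ is a minimum of affine functions, and so is concave. Hence $\Phi$ is differentiable, and the difference quotients of $\Phi'$ lie in $[2a/3,1]$.

Along the line $y^k+ux^j$, we have $c_{jk}=\Phi'(u-\hat\beta_{jk})$. Write $c_{jk}'=\partial_{jk}c_{jk}$ and $\hat\beta'_{jk}=\partial_{jk}\hat\beta_{jk}$. Almost everywhere, $c_{jk}'=\vartheta(1-\hat\beta_{jk}')$ for some $\vartheta\in[2a/3,1]$. There are two cases.

- If $\hat\beta_{jk}=0$, then almost everywhere $\hat\beta_{jk}'=0$ and $c_{jk}'\in[2a/3,1]$.
- If $\hat\beta_{jk}\ne0$, the optimality condition gives $c_{jk}'=-\upsilon\hat\beta_{jk}'$ with $\upsilon\in[0,a/3]$. Thus $\hat\beta_{jk}'=\vartheta/(\vartheta-\upsilon)\in[1,2]$ and $c_{jk}'\in[-2a/3,0]$.

In both cases, $|c_{jk}'|\le1$ and $|\partial_{jk}g_{jk}|\le2$. It follows that, almost everywhere,

$$|\partial_{jk}\chi_{jkl}|\le2,\qquad|\partial_{jl}\chi_{jkl}|\le2,\qquad c_{jl}'-c_{jk}'\ge2a/3\ \text{ on }\{\chi_{jkl}>0\}.\tag{F.1}$$

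### Appendix F.2. The risk difference

Let $\Delta=\tilde B-\hat B$, $A=X^TX(\hat B-B)$ and $D_{jl}=\sum_k\rho_{lk}\partial_{jk}$. Then $c_{jl}=(x^j)^Te^l-A_{jl}$, and the risk difference is

$$2\sum_{j,k}E\Delta_{jk}A_{jk}+E\|X\Delta\|^2.$$

The weights are bounded and Lipschitz, and $A$ is Lipschitz. We may therefore apply Stein's identity [17], $E\{(x^j)^Te^l\,\psi\}=ED_{jl}\psi$, to $\psi=w_{jkl}A_{jk}$. Since $D_{jl}A_{jk}=\rho_{kl}(1-c'_{jk})$, this gives

$$E\{(D_{jl}w_{jkl}-c_{jl}w_{jkl})A_{jk}\}=-\rho_{kl}E\{w_{jkl}(1-c_{jk}')\}+E\{w_{jkl}A_{jl}A_{jk}\}.$$

The last term cancels on summing over $k\ne l$, because $w_{jkl}=-w_{jlk}$. Put $T=\sum_j\sum_{k\ne l}\rho_{kl}^2E\chi_{jkl}^2$. By (F.1),

$$\sum_{j,k}E\Delta_{jk}A_{jk}=-\sum_j\sum_{k<l}\rho_{kl}E\{w_{jkl}(c_{jl}'-c_{jk}')\}\le-\frac{2a}3\tau T.$$

Next, (F.1) and the bound $|c_{jl}|\max(\chi_{jkl},\chi_{jlk})\le1$ imply

$$|\Delta_{jk}|\le9\tau\sum_{l\ne k}|\rho_{kl}|(\chi_{jkl}+\chi_{jlk}).$$

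Since $\chi_{jkl}\chi_{jlk}=0$, we obtain $E\|X\Delta\|^2\le162\,b(m-1)\tau^2T=\tfrac23a\tau T$. The risk difference is thus at most $-\tfrac23a\tau T$, which is the stated bound.

Finally, $\chi_{jkl}>0$ when $y^l=0$ and $y^k$ is a sufficiently large multiple of $x^j$. By continuity, it is positive on an open set. Hence $T>0$ at every $B$ if some $\rho_{kl}$ with $k\ne l$ is nonzero. ∎

## Appendix G. Proof of (6) and (7)

Let $z=(x^j)^Ty^k/\sqrt n$, and let $\gamma>0$ be the exponent of the adaptive weights. In this coordinate, the fit is $\operatorname{sign}(z)(|z|-L_n/|z|^\gamma)_+$. The tuning conditions state that $L_n\to\infty$ and $L_nn^{-\gamma/2}\to0$.

If $\beta_{jk}=0$, the fit tends to zero in $L^2$ by dominated convergence. If $\beta_{jk}\neq0$, its difference from $z$ tends to zero in $L^2$, because $|z|\ge\sqrt n|\beta_{jk}|/2$ outside an event of exponentially small probability. Both $R^{1/2}$ and $\Gamma^{1/2}$ are 1-Lipschitz in $L^2$. We may therefore replace $\delta$ by separate least squares on the true supports, whose risk is $\sum_js_j$.

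Let $a_j\in\{0,1\}^m$ indicate the support of row $j$. The block of $\omega$ that corresponds to predictor $j$ is

$$\operatorname{diag}(a_j)\Sigma-\Sigma\operatorname{diag}(a_j)=\rho(a_j\mathbf 1^T-\mathbf 1a_j^T).$$

Half of its squared norm is $\rho^2s_j(m-s_j)$. It only links the eigenvector $\mathbf 1$ with its orthogonal complement, and the two eigenvalues sum to $2+(m-2)\rho$. Formula (B.4) now gives (6).

For the joint oracle, the error covariance in row $j$ is the conditional covariance of the $s_j$ active errors given the other $m-s_j$. Each of its diagonal entries equals $1-\rho^2(m-s_j)/\{1+(m-s_j-1)\rho\}$. Summing these entries gives (7). ∎
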